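# Sharp Noise Thresholds for Top-$K$ Eigenvector Centrality in Preferential Attachment Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Which nodes does eigenvector centrality select when a network is observed with spurious and missing edges? We answer this question for linear preferential attachment networks with any number of edges per node. The noisy top-$k$ set follows an explicit one-parameter rule, which interpolates between the best-connected neighbors of the largest hub and the nodes of largest degree. The rule gives necessary and sufficient conditions for exact recovery, for every fixed $k$. For $k=1$, eigenvector centrality tolerates exactly as much noise as degree centrality. For $k\ge2$ the threshold is polynomially smaller, and above it the noisy eigenvector consistently estimates a different target, the top-$k$ set by degree. The only exceptions are networks with several edges per node and degree exponent below $5/2$, where recovery survives constant error rates. We also give a simple estimator that recovers the eigenvector top-$k$ set well past the point where the noisy eigenvector fails.

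**Keywords:** eigenvector centrality; edge noise; preferential attachment; phase transition; top-$k$ recovery

## 1 Introduction

Centrality scores are often used to shortlist a few nodes, and the graph they are computed from usually contains errors. Shen and Kolaczyk (2026) treat the shortlist as an estimator. In their model, each non-edge is reported as an edge with probability $\alpha_n$ and each edge is missed with probability $\beta_n$. For eigenvector centrality in a preferential attachment (PA) tree with offset $b$, their Theorem 13 recovers the top node when
$$
\alpha_n\ll n^{-\frac{b+3/2}{b+2}},\qquad \beta_n\ll n^{-\frac{b+1}{b+2}},\tag{1}
$$
under two localization assumptions. They suggest that exact recovery should not be expected for $k\ge2$, and that eigenvector centrality tolerates fewer spurious edges than degree centrality. We know of no stronger guarantee for this problem.

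Much is known about the coarse shape of the eigenvector. The largest eigenvalues of a PA graph come from the stars around its hubs (Flaxman et al., 2005; Bhamidi et al., 2012), and the leading eigenvectors are localized on those stars (Montealegre and Vu, 2018). Buc-d'Alché and Knowles (2026) prove related results for inhomogeneous random graphs. Martin et al. (2014) found that a single hub planted in an Erdős–Rényi graph captures the leading eigenvector once its degree exceeds roughly the square of the mean degree. For uncorrelated power-law networks, Pastor-Satorras and Castellano (2016) report a change in the type of localization at degree exponent $5/2$. Ranking stability has been studied for PageRank by Ghoshal and Barabási (2011), and root finding in noisy trees by Crane and Xu (2024) and Devroye et al. (2026).

Localization identifies the first node and says little about the second. All other entries of the eigenvector vanish in the limit, and their order is decided at a scale that an $o(1)$ error bound cannot resolve. We work at that scale. This lets us determine which set the noisy eigenvector selects, including when it is not the true one.

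### A Motivating Example

Take the Barabási–Albert tree, with $\beta_n\to0$ and $k\ge2$ fixed. Let $h$ be the node of largest degree $d_h$. Our theorems give the following outcomes, each with probability tending to one.

| Rate of spurious edges | Top-$k$ set of the noisy eigenvector |
|---|---|
| $\alpha_n\ll n^{-3/4}$ | The true set: $h$ and its $k-1$ neighbors of largest degree |
| $\alpha_n\sim a\,n^{-3/4}$ | The true set if $d_h>a^2\sqrt n$, and the degree top-$k$ set otherwise |
| $n^{-3/4}\ll\alpha_n\ll1/\log n$ | The degree top-$k$ set of the latent tree |
| $\alpha_n\gg1/\log n$ | A set whose leading node is not $h$ |

In the third row, independent noisy copies of the network all return the same answer. Yet that answer is wrong with probability bounded away from zero.

**Contributions.**

- **A ranking rule.** We obtain entrywise asymptotics for the noisy eigenvector and deduce an explicit description of its top-$k$ set (Theorem 1).
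- **Exact thresholds.** We characterize the noise levels that allow recovery, for every fixed $k$ and without localization assumptions (Theorems 4 and 5).
- **The form of the error.** Missing edges produce a binomial number of mistakes, while spurious edges change the target (Corollary 6).
- **A better estimator.** A two-step degree rule tolerates polynomially more spurious edges than the noisy eigenvector (Theorem 7).

Section 2 states the results on the noisy eigenvector, Section 3 considers other estimators, and Section 4 concludes. All proofs are in the Appendix.

## 2 Theoretical Results for Eigenvector Centrality

Fix an integer $m\ge1$ and a real number $b>-m$. Start with nodes $1$ and $2$ joined by $m$ edges. Each node $t=3,\dots,n$ sends $m$ edges, one at a time, to earlier nodes. A target is chosen with probability proportional to $b$ plus its current degree, counted with multiplicity. At the end, merge parallel edges. Let $\mathbf A$ be the resulting adjacency matrix and $d_v$ its degrees. The case $m=1$ is the tree of Shen and Kolaczyk (2026). Put
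$$
\gamma=\frac m{2m+b}\in(0,1),\qquad D=n^\gamma .
$$
The largest degrees, divided by $D$, converge to random limits $\xi_{(1)}>\xi_{(2)}>\dots>0$ (Lemmas 8 and 9). The *hub* $h$ is the node of largest degree.

Given $\mathbf A$, the observed adjacency matrix $\mathbf Y$ has independent entries above the diagonal, with
$$
\mathbb P(Y_{ij}=1\mid A_{ij}=0)=\alpha_n,\qquad \mathbb P(Y_{ij}=0\mid A_{ij}=1)=\beta_n .
$$
Throughout, $k$ is fixed and $q:=1-\alpha_n-\beta_n\ge c_0$ for a constant $c_0>0$.

Let $\tilde d_v$ be the degrees of $\mathbf Y$ and $\tilde{\mathbf x}$ its nonnegative leading eigenvector. We write $S_k,\widetilde S_k$ for the top-$k$ sets of $\mathbf A,\mathbf Y$ by degree, and $S_k^\lambda,\widetilde S_k^\lambda$ for their top-$k$ sets by eigenvector centrality. Ties may be broken arbitrarily. "With high probability" (whp) refers to both the network and the noise.

The relevant scales are
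$$
\mu=n\alpha_n,\qquad \ell=\sqrt{q\,d_h},\qquad t_n=\frac{\sqrt{2n\alpha_n(1-\alpha_n)\log n}}{qD}.
$$
Here $\mu$ is the mean spurious degree, and $\ell$ is the eigenvalue generated by the hub. The ratio $t_n$ compares the largest fluctuation of a spurious degree with the size of the hubs. If $b<0$, then $t_n\to0$ for all noise levels.

### 2.1 The ranking rule

Let $\chi=\frac{(m-1)\gamma^2}{m(2\gamma-1)}$ if $\gamma>1/2$, and $\chi=0$ otherwise. When $\mu<\ell$, define
$$
\kappa_n=\frac{\chi\ell^3}{n}+\frac{\alpha_n\ell^2}{1-\mu/\ell},\qquad \omega_n=\frac{\kappa_n}{1+\kappa_n}.\tag{2}
$$
When $\mu\ge\ell$, set $\omega_n=1$.

For $\omega\in[0,1]$ and an adjacency matrix $\mathbf X$, let $R_k(\omega,\mathbf X)$ consist of $h$ and the $k-1$ nodes $v\ne h$ with the largest values of
$$
\frac{X_{hv}+\omega(1-X_{hv})}{d_h-d_v}.\tag{3}
$$
Nodes are thus ranked by how close their degree is to that of the hub, and non-neighbors of the hub are discounted by the factor $\omega$.

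**Theorem 1 (Ranking rule).** *If $t_n\to0$, then $\widetilde S_k^\lambda=R_k(\omega_n,\mathbf Y)$ whp.*

The theorem rests on two expansions.

**Proposition 2 (Entrywise asymptotics).** *Fix $\varepsilon>0$. The following estimates are uniform in $v$.*

*(i) On the event $\mu\le(1-\varepsilon)\ell$, for $v\neq h$,*
$$
\ell\,\frac{\tilde x_v}{\tilde x_h}=\frac{Y_{hv}\,d_h+\kappa_n d_v}{d_h-d_v}+o_p(1+\kappa_n).
$$

*(ii) On the event $\mu\ge(1+\varepsilon)\ell$, there are random $a_n>0$ and $a_n'$, not depending on $v$, such that*
$$
a_n\tilde x_v-a_n'=\tilde d_v+\frac{q^2d_v^2}{\mu^2-qd_v}+o_p(D).
$$

**Remark 1 (Interpretation).** In part (i), centrality reaches $v$ from the hub in three ways. A direct edge gives the term $Y_{hv}$. Common neighbors give the first term of $\kappa_n$. Paths of spurious edges between the two neighborhoods give the second term, which is a geometric series over the path length.

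We call the parameters *local* if $m=1$ or $b>-m/2$, and *degree-like* if $m\ge2$ and $b<-m/2$. The remaining case is the boundary $m\ge2$, $b=-m/2$. Setting the noise to zero identifies the target.

**Corollary 3 (The true set).** *For local parameters, $S_k^\lambda$ consists whp of $h$ and its $k-1$ neighbors of largest degree. For degree-like parameters, $S_k^\lambda=S_k$ whp.*

**Remark 2 (The exponent $5/2$).** The degree exponent is $3+b/m$, so the boundary lies at $5/2$. The mechanism differs from the one in uncorrelated networks, where the eigenvector leaves the hub at this exponent. In a PA graph it stays on the hub's star for every $b$ (Lemma 10). Only the ranking changes, and in trees even that does not happen.

### 2.2 Exact recovery and infeasibility

**Theorem 4 (The leading node, and heavy noise).** *For all noise levels,*
$$
\mathbb P(\widetilde S_1^\lambda=S_1^\lambda)=\mathbb P(\xi_{(1)}>t_n)+o(1)=\mathbb P(\widetilde S_1=S_1)+o(1).
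$$
*These probabilities tend to one if and only if $\alpha_n=o(n^{2\gamma-1}/\log n)$. Moreover, if $n\alpha_n\gg\sqrt D$, then for every $k$,*
$$
\mathbb P(\widetilde S_k^\lambda=S_k)=\mathbb P(\xi_{(k)}>t_n)+o(1).
$$

For $k\ge2$ the critical rate is
$$
\alpha_n^*=\min\{n^{\gamma/2-1},\,n^{-\gamma}\}=\begin{cases}n^{\gamma/2-1},& b\ge -m/2,\\ n^{-\gamma},& b<-m/2.\end{cases}
$$

**Theorem 5 (Threshold for $k\ge2$).** *Let $k\ge2$.*

*(i) For degree-like parameters, $\mathbb P(\widetilde S_k^\lambda=S_k^\lambda)\to1$ for all noise levels.*

*(ii) For all other parameters, $\mathbb P(\widetilde S_k^\lambda=S_k^\lambda)\to1$ if and only if*
$$
\alpha_n=o(\alpha_n^*)\qquad\text{and}\qquad\beta_n\to0 .
$$

**Remark 3 (Comparison with (1)).** Take $m=1$.

- For $k=1$, neither rate in (1) is needed. A constant fraction of the edges may be missing, and the eigenvector may be delocalized by the noise.
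- For $k\ge2$ and $b\ge-1/2$, exact recovery does hold under (1). The first rate in (1) is sharp for this problem, and the second can be relaxed to $\beta_n\to0$.
- For $k\ge2$ and $b<-1/2$, recovery fails at $n^{-1/(b+2)}$, polynomially before the eigenvector delocalizes.

### 2.3 Deviation from the true set

**Corollary 6 (Form of the error).** *Suppose the parameters are local.*

*(i) If $\alpha_n=o(\alpha_n^*)$ and $\beta_n\to\beta$, then $\frac12|S_k^\lambda\triangle\widetilde S_k^\lambda|$ converges in distribution to $\mathrm{Bin}(k-1,\beta)$.*

*(ii) If $\alpha_n\gg\alpha_n^*$ and $t_n\to0$, then $\widetilde S_k^\lambda=S_k$ whp.*

## 3 Beyond the Noisy Eigenvector

Corollary 3 suggests estimating $S_k^\lambda$ without computing an eigenvector. Let $\widehat S_k$ consist of the node of largest observed degree, together with its $k-1$ observed neighbors of largest observed degree.

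**Theorem 7.** *Suppose the parameters are local and $k\ge2$.*

*(i) If $t_n\to0$ and $\alpha_n+\beta_n\to0$, then $\widehat S_k=S_k^\lambda$ whp.*

*(ii) If $\alpha_n+\beta_n\not\to0$, then no estimator based on $\mathbf Y$ equals $S_k^\lambda$ whp, even if it knows the arrival order.*

**Remark 4.** For local parameters with $b<0$, the set $S_k^\lambda$ is therefore recoverable exactly when both error rates vanish, however slowly. For $b=0$, the estimator $\widehat S_k$ works for $\alpha_n=o(1/\log n)$, while the noisy eigenvector needs $\alpha_n=o(n^{-3/4})$.

## 4 Discussion and Conclusions

For local parameters, eigenvector centrality rewards adjacency to one hub. Spurious edges open indirect routes from that hub to the other large nodes. Once these routes outweigh a single direct edge, the ranking becomes the degree ranking. Agreement between repeated measurements is therefore not evidence that the eigenvector top-$k$ set is correct.

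Our results are asymptotic, keep $k$ fixed, and give no rates of convergence. Growing $k$ and node-dependent error rates are natural next cases.

## References

Berger, N., Borgs, C., Chayes, J. T., and Saberi, A. (2014). Asymptotic behavior and distributional limits of preferential attachment graphs. *Ann. Probab.* 42.

Bhamidi, S., Evans, S. N., and Sen, A. (2012). Spectra of large random trees. *J. Theoret. Probab.* 25.

Bollobás, B. (2001). *Random Graphs*, 2nd ed. Cambridge University Press.

Buc-d'Alché, T., and Knowles, A. (2026). Semilocalization for inhomogeneous random graphs. arXiv:2604.11682.

Crane, H., and Xu, M. (2024). Root and community inference on the latent growth process of a network. *J. R. Stat. Soc. B* 86.

Devroye, L., Lugosi, G., and Maitra, N. (2026). Finding Adam in noisy trees. arXiv:2607.18201.

Eldridge, J., Belkin, M., and Wang, Y. (2018). Unperturbed: spectral analysis beyond Davis–Kahan. *Algorithmic Learning Theory*.

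Flaxman, A., Frieze, A., and Fenner, T. (2005). High degree vertices and eigenvalues in the preferential attachment graph. *Internet Math.* 2.

Ghoshal, G., and Barabási, A.-L. (2011). Ranking stability and super-stable nodes in complex networks. *Nat. Commun.* 2.

van der Hofstad, R. (2024). *Random Graphs and Complex Networks*, Vol. 2. Cambridge University Press.

Martin, T., Zhang, X., and Newman, M. E. J. (2014). Localization and centrality in networks. *Phys. Rev. E* 90.

Montealegre, D., and Vu, V. (2018). Spectrum of complex networks. arXiv:1809.05469.

Pastor-Satorras, R., and Castellano, C. (2016). Distinct types of eigenvector localization in networks. *Sci. Rep.* 6.

Sénizergues, D. (2021). Geometry of weighted recursive and affine preferential attachment trees. *Electron. J. Probab.* 26.

Shen, H., and Kolaczyk, E. D. (2026). Consistent identification of top-$K$ nodes in noisy networks. arXiv:2605.24734.

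Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

# Appendix

Appendix A proves the main results. It uses Lemmas 8–11, which are proved independently in Appendix B.

## A Proofs of Main Theorems

### A.1 Tools and conventions

**Cited results.** Besides the Weyl and Davis–Kahan inequalities, we use the following. Write $\Lambda=\log n$.

1. *Pólya representation* (Berger et al., 2014; van der Hofstad, 2024, Chapter 5, for all $b>-m$). Let $\psi_1=1$, and let $\psi_j\sim\mathrm{Beta}(m+b,(2j-3)m+(j-1)b)$, $j\ge2$, be independent. The PA graph can be generated so that, given $\psi$, all edges choose their targets independently. Each edge of node $t$ chooses $j<t$ with probability $\psi_j\prod_{j<i<t}(1-\psi_i)$.
2. *Bernstein's inequality.* A sum of independent centered variables bounded by $K$, with total variance $V$, is $O(\sqrt{V\Lambda}+K\Lambda)$ with probability at least $1-n^{-3}$.
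3. *Its matrix form* (Tropp, 2012). A symmetric $n\times n$ matrix with independent centered entries, bounded by $1$ and with variances at most $\alpha$, has norm $O(\sqrt{n\alpha\Lambda}+\Lambda)$ whp.
4. *Convex concentration* (Talagrand, 1995). A convex $1$-Lipschitz function of independent variables in $[-1,1]$ differs from its median by more than $s$ with probability at most $4e^{-s^2/16}$.
5. *Maximum degree* (Bollobás, 2001, Chapter 3). If $n\alpha(1-\alpha)\ge n^c$ for some $c>0$, the maximum degree of $\mathrm{ER}(n,\alpha)$ is $n\alpha+(1+o_p(1))\sqrt{2n\alpha(1-\alpha)\Lambda}$.

**Conditioning.** We condition on $\psi$, which fixes the limits $\xi_v$ of $d_v/D$ defined in Lemma 8. Constants $c,C>0$ and $o(\cdot)$ terms may depend on $\psi$, but they are uniform over nodes. Estimates hold whp for almost every $\psi$, and bounded convergence removes the conditioning.

By Lemmas 8 and 9, we may take $h$ to be the maximizer of $\xi_v$ and replace $\ell$ by $\sqrt{q\xi_hD}$. Put $\rho_v=\xi_v/\xi_h$. Then $\rho_v\to0$ and $\sup_{v\ne h}\rho_v<1$. We drop the subscripts on $\alpha_n,\beta_n$ and set
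$$
L=\lceil\Lambda^{8/\gamma}\rceil,\qquad H=\{1,\dots,L\},\qquad U=[n]\setminus H,\qquad M=\sqrt D+\chi D^2/n .
$$
Note that $h\in H$ for large $n$, and that $M\le n^{-c}D$. A subscript $H$ or $U$ restricts a vector or matrix to that set. The all-ones matrix is $\mathbf J$, and $\|\cdot\|$ is the Euclidean or spectral norm. An *$r$-percolation* of $\mathbf A$ keeps each edge independently with probability $r$.

**Subsequences.** It suffices to argue along subsequences on which $\alpha$, $\beta$, $t_n$, $\alpha D$ and $\mu^2/(qD)$ converge in $[0,\infty]$. Let $t=\lim t_n$ and $s_*=\lim\mu^2/(qD)$. Almost surely $\xi_h\neq s_*$. Hence either $\mu\le(1-c)\ell$ for all large $n$, or $\mu\ge(1+c)\ell$ for all large $n$.

Also $\omega_n\to\omega(\xi_h)$ for a deterministic function $\omega$ that is continuous away from $s_*$. It equals $1$ for $s<s_*$. For $s>s_*$ it equals $\kappa(s)/(1+\kappa(s))$, read as $1$ when $\kappa(s)=\infty$, where
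$$
\kappa(s)=\lim_n\Big\{(qs)^{3/2}\,\frac{\chi D^{3/2}}n+\frac{qs\,\alpha D}{1-\sqrt{s_*/s}}\Big\}.\tag{4}
$$
Write $\omega^0$ for this function in the absence of noise. It is identically $0$ for local parameters and identically $1$ for degree-like parameters. On the boundary it takes values in $(0,1)$.

**A construction of the noise.** Let $\mathbf N\sim\mathrm{ER}(n,\alpha)$ be independent of $\mathbf A$ and of a $q/(1-\alpha)$-percolation $\overline{\mathbf F}$ of $\mathbf A$. We may take $\mathbf Y$ to be the union of $\mathbf N$ and $\overline{\mathbf F}$. Then $\mathbf F=\mathbf Y-\mathbf N\le\overline{\mathbf F}$ is a $q$-percolation. Let $y_v$ be the centered degrees of $\mathbf N$. Lemma 9(e) and Bernstein's inequality give
$$
\tilde d_v=(n-1)\alpha+q\xi_vD+y_v+o(D),\qquad \|\mathbf y\|_\infty\le C(\sqrt{\mu\Lambda}+\Lambda).\tag{5}
$$

### A.2 Proof of Proposition 2(i)

Assume $\mu\le(1-c)\ell$. Then $\alpha\ell\le\ell^2/n\to0$ and $\kappa_n\le C\ell^3/n$.

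Let $\mathbf B$ be the graph of true edges that are observed, which is a $(1-\beta)$-percolation. Note that $1-\beta=q+o(1)$. Put $\mathbf P=\mathbf B+\alpha\mathbf J$. By Lemma 10, its top eigenvalue $\lambda=(1+o(1))\ell$ exceeds the next one by at least $c\ell$. Its nonnegative unit eigenvector $\mathbf u$ has $u_h\to2^{-1/2}$.

We first compute $\mathbf u$, and then restore the fluctuations of the noise.

**Step 1: The eigenvector of $\mathbf P$.** Let $\mathbf B'$ be $\mathbf B$ with the edges at $h$ removed. By Lemma 10, $\|\mathbf B'\|\le(1-c)\lambda$. Put
$$
\mathbf G=(\lambda-\mathbf B')^{-1},\qquad \mathbf z=\mathbf G\mathbf B\mathbf e_h,\qquad \phi=\alpha\,\mathbf 1^\top\mathbf u/u_h .
$$
The eigenvalue equation at the nodes other than $h$ gives
$$
u_v/u_h=z_v+\phi\,(\mathbf G\mathbf 1)_v\qquad(v\ne h).\tag{6}
$$
Lemma 11(b) gives
$$
(\mathbf G\mathbf 1)_v=\frac{\rho_v}{1-\rho_v}+o(1)\quad(v\ne h),\qquad \sum_{v\ne h}(\mathbf G\mathbf 1)_v=(1+o(1))\frac n\ell .\tag{7}
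$$

Next apply Lemma 11(a) to $\mathbf B'$ with $\mathbf g=\mathbf B\mathbf e_h$. Here $f_h=0$ and $f_v=\lambda B_{hv}+(\mathbf B^2)_{hv}$ for $v\ne h$. By Lemma 9(b)–(d),
$$
\|\mathbf f\|_\infty\le CM,\qquad \Phi\le\lambda\,o(D)+C\Lambda^3D\cdot\Lambda^{-7}M=o(DM).
$$
Together with Lemma 9(e), this yields
$$
\ell z_v=\frac{B_{hv}+\rho_v\,\chi\ell^3/n}{1-\rho_v}+o(1+\chi\ell^3/n)\qquad (v\neq h).\tag{8}
$$

To find $\phi$ we need $\mathbf 1^\top\mathbf z$. Since $z_h=0$, (8) gives $\mathbf 1^\top\mathbf z_H\le CLM/D=o(1)$. On $U$ we have
$$
(\lambda-\mathbf B_U)\mathbf z_U=\mathbf g',\qquad \mathbf g'=(\mathbf B\mathbf e_h)_U+\sum_{v\in H}z_v(\mathbf B\mathbf e_v)_U .
$$
By Lemma 9, $\mathbf 1^\top\mathbf g'=\ell^2+o(D)$ and $\mathbf 1^\top\mathbf B_U\mathbf g'\le C\Lambda^3D$, and the column sums of $\mathbf B_U^2$ are $o(D)$. Summing the coordinates of $(\lambda^2-\mathbf B_U^2)\mathbf z_U=(\lambda+\mathbf B_U)\mathbf g'$ therefore gives $\mathbf 1^\top\mathbf z=(1+o(1))\ell$.

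Summing (6) now gives $\phi=(1+o(1))\alpha\ell+(1+o(1))\phi\mu/\ell$. Hence $\phi=(1+o(1))\alpha\ell/(1-\mu/\ell)$, and (6)–(8) combine to
$$
\ell\,\frac{u_v}{u_h}=\frac{B_{hv}+\kappa_n\rho_v}{1-\rho_v}+o(1+\kappa_n).\tag{9}
$$
In particular, $\max_{v\ne h}u_v\le n^{-c}$.

**Step 2: A second-order expansion.** We bound the terms of a perturbation series entry by entry, in the spirit of Eldridge et al. (2018). Write
$$
\mathbf Y=\mathbf P+\mathbf W+\mathbf E,\qquad \mathbf E=-\alpha(\mathbf I+\mathbf A).
$$
Given $(\mathbf A,\mathbf B)$, the entries of $\mathbf W$ above the diagonal are independent and centered, with variances $\sigma_{ij}^2=\alpha(1-\alpha)(\mathbf J-\mathbf I-\mathbf A)_{ij}$. With $\epsilon=\Lambda D^{-1/4}$, we have $\|\mathbf W\|\le\epsilon\ell$ and $\|\mathbf E\|\le C\alpha\ell=o(1)$.

Let $\mathbf Q$ be the pseudoinverse of $\lambda-\mathbf P$. It is positive semidefinite, with $\mathbf Q\mathbf u=0$ and $\|\mathbf Q\|\le C/\ell$. Scale $\tilde{\mathbf x}$ so that $\mathbf u^\top\tilde{\mathbf x}=1$. By Davis–Kahan, $\|\tilde{\mathbf x}-\mathbf u\|\le C\epsilon$. With $\nu=\lambda_1(\mathbf Y)-\lambda$, the eigenvalue equation gives
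$$
\nu=\mathbf u^\top(\mathbf W+\mathbf E)\tilde{\mathbf x},\qquad \tilde{\mathbf x}=\mathbf u+\mathbf Q(\mathbf W+\mathbf E-\nu)\tilde{\mathbf x}.
$$
The variable $\mathbf u^\top\mathbf W\mathbf u$ has variance at most $2\alpha$, and $\ell\epsilon^2\to\infty$. So $|\nu|\le C\ell\epsilon^2$ whp. Since $\mathbf Q\tilde{\mathbf x}=\mathbf Q(\tilde{\mathbf x}-\mathbf u)$, we get $\|\nu\mathbf Q\tilde{\mathbf x}\|\le C\epsilon^3=o(1/\ell)$. Substituting the equation for $\tilde{\mathbf x}$ into itself gives
$$
\|\tilde{\mathbf x}-\mathbf u-\mathbf Q\mathbf W\mathbf u-\mathbf Q\mathbf W\mathbf Q\mathbf W\mathbf u\|=o(1/\ell).\tag{10}
$$

**Step 3: The quadratic term.** Fix $v$, and put $\overline{\mathbf Q}=\ell\mathbf Q$ and $\mathbf p=\overline{\mathbf Q}\mathbf e_v$. Then $\|\mathbf p\|\le C$ and $\mathbf p\perp\mathbf u$. The quantity
$$
\ell^2(\mathbf Q\mathbf W\mathbf Q\mathbf W\mathbf u)_v=\mathbf p^\top\mathbf W\overline{\mathbf Q}\mathbf W\mathbf u
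$$
has mean $\sum_{i,j}\sigma_{ij}^2(p_iu_i\overline Q_{jj}+p_i\overline Q_{ij}u_j)$. The $\mathbf J$ part of the variances contributes zero, because $\mathbf p^\top\mathbf u=0$ and $\overline{\mathbf Q}\mathbf u=0$. The $\mathbf I+\mathbf A$ part contributes $O(\alpha D)=o(\ell)$.

By polarization, the same quantity equals $(X_+^2-X_-^2)/4$, where $X_\pm=\|\overline{\mathbf Q}^{1/2}\mathbf W(\mathbf p\pm\mathbf u)\|$. These are convex $C$-Lipschitz functions of the entries of $\mathbf W$, and $\mathbb EX_\pm^2\le C\mu$. Convex concentration gives $|X_\pm-(\mathbb EX_\pm^2)^{1/2}|\le C\sqrt\Lambda$ with probability at least $1-n^{-3}$. On that event,
$$
|X_\pm^2-\mathbb EX_\pm^2|\le C(\sqrt{\mu\Lambda}+\Lambda)=o(\ell).
$$
A union bound over $v$ gives $\|\mathbf Q\mathbf W\mathbf Q\mathbf W\mathbf u\|_\infty=o(1/\ell)$.

**Step 4: The linear term.** Each coordinate of $\mathbf Q\mathbf W(\mathbf u-u_h\mathbf e_h)$ is a linear form in the entries of $\mathbf W$. Its coefficients are $O(n^{-c}/\ell)$ and its variance is $O(\alpha/\ell^2)$. By Bernstein's inequality, all coordinates are $o(1/\ell)$.

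It remains to treat $\sum_iQ_{vi}W_{ih}$. Whp there is no spurious edge inside $H$, so the terms with $i\in H$ total $O(\alpha L/\ell)$.

For $i\in U$, use $\lambda\mathbf Q=\mathbf I-\mathbf u\mathbf u^\top+\mathbf Q\mathbf P$ and $\|\mathbf P\mathbf e_i\|\le\sqrt{d_i}+\alpha\sqrt n\le C\Lambda^{-3}\ell$. These give
$$
\lambda Q_{vi}=\mathbf 1\{v=i\}+O(\Lambda^{-3}).
$$
The error terms have bounded sum of squares over $i$, since $\|\lambda\mathbf Q\|\le C$. By Bernstein's inequality, their sum against $W_{ih}$ is $o(1)$. Thus (10) becomes
$$
\tilde x_v=u_v+u_h\,\frac{Y_{hv}-B_{hv}}\ell+o(1/\ell)\qquad\text{for all }v .
$$
The difference $Y_{hv}-B_{hv}$ vanishes on $H$, and $\rho_v=o(1)$ on $U$. So (9) gives
$$
\ell\,\frac{\tilde x_v}{\tilde x_h}=\frac{Y_{hv}+\kappa_n\rho_v}{1-\rho_v}+o(1+\kappa_n).\tag{11}
$$
Since $d_v/d_h=\rho_v+o(1)$, this is the claim. ∎

### A.3 Proof of Proposition 2(ii)

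Assume $\mu\ge(1+c)\ell$, so that $\mu\geq c\sqrt D$. Use the construction of the noise in A.1, and now put $\mathbf W=\mathbf N-\alpha(\mathbf J-\mathbf I)$. Then
$$
\mathbf Y+\alpha\mathbf I=\mathbf F+\alpha\mathbf J+\mathbf W,\qquad \mathbf y=\mathbf W\mathbf 1,\qquad \|\mathbf W\|+\|\mathbf y\|_\infty\le C\sqrt{\mu\Lambda}.
$$
By Lemma 10, the top eigenvalue $\lambda$ of $\mathbf Y+\alpha\mathbf I$ is $(1+o(1))\mu$.

The same lemma gives $\|\overline{\mathbf F}\|=(1+o(1))\ell$ if $\alpha\le1/\Lambda$, and $\|\overline{\mathbf F}\|=o(\mu)$ otherwise. So for a small $c>0$, the deterministic number $\bar\lambda=(1-c)\mu$ satisfies $\bar\lambda\le\lambda$ and $\|\mathbf F\|\le\|\overline{\mathbf F}\|\le(1-c)\bar\lambda$. Define
$$
\mathbf G=(\lambda-\mathbf F)^{-1},\qquad \mathbf T=(\lambda-\mathbf F-\mathbf W)^{-1},\qquad \boldsymbol\zeta=\mathbf G\mathbf 1-\lambda^{-1}\mathbf 1 .
$$
Both inverses have norm at most $C/\mu$. Since $(\lambda-\mathbf F-\mathbf W)\tilde{\mathbf x}=\alpha(\mathbf 1^\top\tilde{\mathbf x})\mathbf 1$, the vector $\tilde{\mathbf x}$ is a positive multiple of $\mathbf T\mathbf 1$. The identity $\mathbf T=\mathbf G+\mathbf T\mathbf W\mathbf G$ gives
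$$
\lambda^2\mathbf T\mathbf 1-\lambda\mathbf 1=\lambda^2\boldsymbol\zeta+\lambda\mathbf T\mathbf y+\lambda^2\mathbf T\mathbf W\boldsymbol\zeta_H+\lambda^2\mathbf T\mathbf W\boldsymbol\zeta_U.\tag{12}
$$

**Step 1: A maximum-norm bound for $\mathbf T$.** Define $\bar{\boldsymbol\zeta}$ like $\boldsymbol\zeta$, with $(\overline{\mathbf F},\bar\lambda)$ in place of $(\mathbf F,\lambda)$. The Neumann series shows that $0\le\boldsymbol\zeta\le\bar{\boldsymbol\zeta}$, and $\bar{\boldsymbol\zeta}$ is independent of $\mathbf N$. Entrywise, $|\mathbf W|\le\mathbf N+\alpha\mathbf J$. So Bernstein's inequality and Lemma 11(b) give
$$
\big\||\mathbf W|\boldsymbol\zeta_U\big\|_\infty\le C\alpha\,\mathbf 1^\top\bar{\boldsymbol\zeta}+C\Lambda\|\bar{\boldsymbol\zeta}_U\|_\infty\le C/\mu+o(D/\mu^2).\tag{13}
$$

Every node has at most $C\mu^2/D$ neighbors in $H$ in the graph $\mathbf N$. This is trivial if $\mu^2\ge LD$. Otherwise $n(\alpha L)^3\to0$, so whp no node has three such neighbors. Since $\|\boldsymbol\zeta\|_\infty\le CD/\mu^2$, it follows that $\||\mathbf W|\boldsymbol\zeta_H\|_\infty\le C$.

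Also $\||\mathbf W|\mathbf 1\|_\infty\le C\mu$. Since $\mathbf G$ has nonnegative entries, these three bounds give
$$
\|\mathbf W\mathbf G\|_{\infty\to\infty}\le\big\||\mathbf W|\mathbf G\mathbf 1\big\|_\infty\le C .
$$
In spectral norm, $\|\mathbf W\mathbf G\|\le n^{-c}$. Therefore
$$
\|(\mathbf W\mathbf G)^j\|_{\infty\to\infty}\le\min\{C^j,\,n^{1/2-cj}\},
$$
and the sum of these bounds over $j\ge0$ is $O(1)$. From $\mathbf T=\mathbf G\sum_{j\ge0}(\mathbf W\mathbf G)^j$ we conclude that
$$
\|\mathbf T\|_{\infty\to\infty}\le C\|\mathbf G\mathbf 1\|_\infty\le C(\mu+D)/\mu^2.\tag{14}
$$

**Step 2: The terms of (12).** Lemmas 9(e) and 11(b) give
$$
\lambda^2\zeta_v=\frac{q\xi_vD}{1-q\xi_vD/\mu^2}+o(D).
$$
The third term has Euclidean norm at most $CD\sqrt{L\Lambda/\mu}=o(D)$. By (13) and (14), the fourth has maximum norm at most $C(\mu+D)\{1/\mu+o(D/\mu^2)\}=o(D)$.

For the second term we claim that $\|\lambda\mathbf T\mathbf y-\mathbf y\|_\infty=o(D)$. If $\mu<D$, both $\mathbf y$ and $\lambda\mathbf T\mathbf y$ are $o(D)$, the latter by (14). If $\mu\ge D$, write
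$$
(\mathbf W\mathbf y)_v=\sum_iW_{vi}^2+\sum_{i<j;\ i,j\ne v}(W_{vi}+W_{vj})W_{ij}.
$$
The first sum is at most $C\mu$ for all $v$. Given row $v$, the second has independent bounded centered terms with total variance at most $C\mu^2$. Hence $\|\mathbf W\mathbf y\|_\infty\le C\mu\Lambda$. By (14),
$$
\|\lambda\mathbf T\mathbf y-\mathbf y\|_\infty=\|\mathbf T(\mathbf F+\mathbf W)\mathbf y\|_\infty\le\frac C\mu\big(D\sqrt{\mu\Lambda}+\mu\Lambda\big)=o(D).
$$

Thus $\tilde x_v$ is an increasing affine function, the same for all $v$, of
$$
\frac{\xi_v}{1-q\xi_vD/\mu^2}+\frac{y_v}{qD}+o(1).\tag{15}
$$
By (5), this is the claim. ∎

### A.4 Proof of Theorem 1 and Corollary 3

For $v\ne h$, define the limiting scores
$$
\pi_v=\frac{Y_{hv}+\omega(\xi_h)(1-Y_{hv})}{1-\rho_v}.
$$
We first prove a separation property.

> **(S)** For each $\varepsilon>0$ there are $K$ and $\eta>0$ such that, for large $n$, with probability at least $1-\varepsilon$, the $k-1$ largest scores belong to nodes in $[K]$ and exceed all other scores by at least $\eta$.

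The events $\{Y_{hv}=1\}$, $v>h$, are independent and have probabilities at least $cv^{\gamma-1}$. These bounds are not summable. So for some $K_0$, with probability at least $1-\varepsilon$, the hub has $k-1$ observed neighbors in $[K_0]$. Their scores are at least $1+2\eta$ for some $\eta>0$. Since $\rho_v\to0$, all nodes beyond some $K$ have scores at most $1+\eta$.

On $[K]$ the scores take finitely many possible values. A tie between positive scores of $v$ and $w$ requires, up to exchanging them,
$$
\xi_v=\xi_w\qquad\text{or}\qquad\xi_h-\xi_v=\omega(\xi_h)(\xi_h-\xi_w).
$$
By Lemma 8(b), both equations have probability zero for every triple of distinct indices. Decreasing $\eta$ proves (S).

The scores (3) that define $R_k(\omega_n,\mathbf Y)$, multiplied by $d_h$, equal $\pi_v+o(1)$. By (S), they select the same nodes as $\pi$ whp.

If $\xi_h>s_*$, then (11) shows that $h$ is ranked first and that
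$$
\frac{\ell\,\tilde x_v/\tilde x_h+\kappa_n}{1+\kappa_n}=\pi_v+o(1).
$$
Property (S) completes this case.

If $\xi_h<s_*$, then $\omega_n=1$ and $R_k(1,\mathbf Y)=S_k$. Since $t_n\to0$, we have $\|\mathbf y\|_\infty=o(D)$. So (15) equals $\xi_v/(1-\xi_v/s_*)+o(1)$, whose main term is strictly increasing in $\xi_v$. Hence $\widetilde S_k^\lambda=S_k$ whp.

Corollary 3 is the case $\alpha=\beta=0$, where the scores $\pi_v$ use $\omega^0\equiv0$ or $\omega^0\equiv1$. ∎

### A.5 Proof of Theorem 4

By Theorem 1 without noise, $S_1^\lambda=S_1=\{h\}$ whp. If $t=0$, then Theorem 1 and (5) show that both noisy rankings put $h$ first. If $t>0$, then $\mu\gg\sqrt D$. So it remains to treat $\mu\gg\sqrt D$, for general $k$.

In that case, by (5) and (15), both rankings order the nodes by quantities of the form
$$
\xi_v+y_v/(qD)+o(1).
$$
The maximum degree estimate gives $\max_vy_v/(qD)=(1+o(1))t_n$. For each fixed $v$, Chebyshev's inequality gives $y_v/(qD)=o_p(t_n)$. In particular, the label of the maximizer $v^*$ of $y_v$ diverges in probability.

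If $t<\xi_{(k)}$, choose $K$ with $t+\sup_{v>K}\xi_v<\xi_{(k)}$. Whp no node beyond $K$ enters the top $k$, and the nodes of $[K]$ are ordered by $\xi_v$. So both noisy sets equal $S_k$.

If $t>\xi_{(k)}$, then whp $v^*$ lies outside $S_k$ and outranks a member of $S_k$. So neither noisy set equals $S_k$.

Since $\xi_{(k)}$ has no atoms, the stated formulas follow. Finally, Lemma 8(c) gives $\mathbb P(\xi_{(1)}<t)>0$ for every $t>0$. Recovery of the leading node is therefore equivalent to $t_n\to0$, that is, to $\alpha=o(n^{2\gamma-1}/\log n)$. ∎

### A.6 Proof of Theorem 5 and Corollary 6

**Recovery.** For degree-like parameters, $t_n\to0$ and $\omega\equiv\omega^0\equiv1$. So both sets equal $S_k$ whp.

For the other parameters, suppose $\alpha=o(\alpha_n^*)$ and $\beta\to0$. Then $t=s_*=0$ and $\alpha D\to0$, so (4) gives $\omega\equiv\omega^0$. For every fixed $K$, the graphs $\mathbf Y$ and $\mathbf A$ agree on $[K]$ whp. Applying (S) to both graphs gives $\widetilde S_k^\lambda=S_k^\lambda$ whp.

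**Corollary 6.** In part (i), $\omega\equiv\omega^0\equiv0$, and whp there is no spurious edge inside any fixed $[K]$. So whp a member $v\ne h$ of $S_k^\lambda$ is selected exactly when the edge $\{h,v\}$ is observed. These $k-1$ edges are missed independently.

In part (ii), either $s_*=\infty$ or $\alpha D\to\infty$. In both cases $\omega\equiv1$.

**A test configuration.** Fix $s\ne s_*$ with $s>0$, and $\theta\in(0,1)$ different from $\omega(s)$ and $\omega^0(s)$. By Lemma 8(c), with positive probability we have, to any prescribed accuracy,
$$
h=1,\quad \xi_1\approx s,\quad \frac1{1-\rho_v}\approx\begin{cases}4/\theta,&2\le v<k,\\ 2,&v=k,\\ 2/\theta,&v=k+1,\\ 1,&v>k+1.\end{cases}
$$
Given such weights, let $\mathcal E_j$, $j\in\{1,2\}$, be the event that nodes $2,\dots,k$ send all their edges to node $1$ and node $k+1$ sends all its edges to node $j$. Both events have positive probabilities that do not depend on $n$.

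Consider any graph in which $2,\dots,k$ are adjacent to $1$, ranked by the limiting scores with discount $\omega(\xi_1)$ or $\omega^0(\xi_1)$. There are two outcomes.

- **(a)** If $k+1$ is not adjacent to $1$ and the discount is below $\theta$, the selected set is $[k]$.
- **(b)** If $k+1$ is adjacent to $1$ or the discount is above $\theta$, the selected set is $[k-1]\cup\{k+1\}$.

**Infeasibility.** Suppose the parameters are not degree-like. Pass to a subsequence on which $\beta$ or $\alpha/\alpha_n^*$ is bounded away from zero. We show that the failure probability is bounded away from zero along it.

*Case 1: $t>0$.* The event $\xi_h<t$ has positive probability. On it, the proof of Theorem 4 shows that $v^*$ outranks each fixed node whp. So the label of the leading noisy node diverges. The labels in $S_k^\lambda$ are tight by (S), and recovery fails.

*Case 2: $t=0$ and $\omega(s)\ne\omega^0(s)$ for some $s\ne s_*$.* Choose $\theta$ strictly between these values and work on $\mathcal E_2$. With probability at least $c_0^k$, the noise leaves the pairs $\{1,v\}$, $2\le v\le k+1$, unchanged. Then one of the two sets is given by (a) and the other by (b).

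*Case 3: $t=0$ and $\omega=\omega^0$ away from $s_*$.* We first check that $\alpha=o(\alpha_n^*)$. If $\gamma\le2/3$, the contrary would give $s_*>0$, and $\omega=1>\omega^0$ below $s_*$. If $\gamma>2/3$, then $m=1$, and the contrary would give $\lim\alpha D>0$ and $\omega>0=\omega^0$.

Hence $\beta$ is bounded away from zero. Choose $\theta\in(\omega^0(s),1)$ and work on $\mathcal E_1$. With probability at least $\beta c_0^{k-1}$, the edge $\{1,k+1\}$ is missed and the edges from $1$ to $2,\dots,k$ are observed. Then the true set is given by (b) and the noisy set by (a).

In each case, the conditional failure probability has positive lower limit on a set of $\psi$ of positive measure. Fatou's lemma completes the proof. ∎

### A.7 Proof of Theorem 7

(i) By (5), whp $h$ has the largest observed degree and
$$
\frac{\tilde d_h-\tilde d_v}{q\xi_hD}=1-\rho_v+o(1).
$$
So $\widehat S_k$ ranks the remaining nodes by $Y_{hv}/(1-\rho_v)+o(1)$. The proof of (S) applies to these scores, and $\mathbf Y$ agrees with $\mathbf A$ on every fixed $[K]$ whp. Corollary 3 gives the claim.

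(ii) Pass to a subsequence with $\alpha+\beta\ge c$, and fix weights as in the test configuration. Couple the graphs conditioned on $\mathcal E_1$ and on $\mathcal E_2$ so that they differ only in the pairs $\{1,k+1\}$ and $\{2,k+1\}$. Since $\omega^0\equiv0$, their true sets are given whp by (b) and (a) respectively, and so they differ.

The laws $\mathrm{Bern}(\alpha)$ and $\mathrm{Bern}(1-\beta)$ can be coupled to agree with probability $\alpha+\beta$. So the two observations can be made identical with probability $(\alpha+\beta)^2$. For any estimator, the two conditional error probabilities then sum to at least $c^2-o(1)$. Fatou's lemma completes the proof. ∎

## B Technical Lemmas

Lemma 8 collects consequences of the Pólya representation. Part (a) is standard; see Sénizergues (2021) for the weighted-graph viewpoint used here.

**Lemma 8 (Weights).** *Almost surely, the limits*
$$
\Xi_j=\frac m\gamma\lim_{t\to\infty}t^{1-\gamma}\prod_{j<i\le t}(1-\psi_i)
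$$
*exist in $(0,\infty)$. Put $\xi_j=\psi_j\Xi_j$. Then $\Xi_j=\xi_1+\dots+\xi_j$, and each edge of node $t$ chooses $j<t$ with probability $\xi_j/\Xi_{t-1}$. Moreover:*

*(a) Almost surely, $\Xi_j\sim(m/\gamma)j^{1-\gamma}$ and $\xi_j\le Cj^{-\gamma}\log(2j)$.*

*(b) For each $K$, the vector $(\xi_1,\dots,\xi_K)$ has a density.*

*(c) For any $s_1,\dots,s_K,\varepsilon>0$, with positive probability $|\xi_j-s_j|<\varepsilon$ for all $j\le K$ and $\xi_j<\varepsilon$ for all $j>K$.*

*Proof.* We have $\mathbb E\psi_j=(1-\gamma)/j+O(j^{-2})$ and $\mathbb E\psi_j^2=O(j^{-2})$. So $\sum_j\{\psi_j-(1-\gamma)/j\}$ and $\sum_j\psi_j^2$ converge almost surely. This gives the limits and the asymptotics of $\Xi_j$. The two identities follow from $\Xi_{j-1}=(1-\psi_j)\Xi_j$. The Beta tail and the Borel–Cantelli lemma give $\psi_j=O(j^{-1}\log j)$, which completes (a).

The vector $(\xi_1,\dots,\xi_K)/\Xi_K$ is a diffeomorphic image of $(\psi_2,\dots,\psi_K)$, so it has a positive density on the open simplex. It is independent of $(\psi_i)_{i>K}$, which determine $\Xi_K$ and $(\xi_i)_{i>K}$. Also $\Xi_K=(1-\psi_{K+1})\Xi_{K+1}$ has a density, because its two factors are independent and the first has one. This proves (b).

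For (c), use (a) to choose $K'$ such that, with positive probability,
$$
\sup_{j>K'}\xi_j<\varepsilon\qquad\text{and}\qquad\sum_{j\le K}s_j<\Xi_{K'}<(K'-K)\varepsilon .
$$
Given $(\psi_i)_{i>K'}$ in this event, the required values of $(\xi_1,\dots,\xi_{K'})/\Xi_{K'}$ form a nonempty open subset of the simplex. ∎

**Lemma 9 (Degrees and short paths).** *For almost every $\psi$, the following hold whp, uniformly over nodes.*

*(a) $d_v\le C\min\{D,\Lambda Dv^{-\gamma}\}$. Hence $d_v\le C\Lambda^{-7}D$ on $U$, and $\sum_vd_v^2=o(nD)$.*

*(b) The sum $\sum_{i\in U}A_{vi}d_i$ is at most $C\Lambda^3D$ for all $v$, and at most $C\Lambda^{-5}D$ for $v\in U$.*

*(c) For $v\ne w$, $(\mathbf A^2)_{vw}\le CM$. If also $w\in U$, then $(\mathbf A^2)_{vw}\le C\Lambda^{-7}M$.*

*(d) For distinct $v,w\in H$, $\sum_{i,j\in U}A_{vi}A_{ij}A_{jw}=o(D)$.*

*(e) An $r$-percolation $\mathbf B$, where $r$ may depend on $n$, satisfies*
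$$
(\mathbf B\mathbf 1)_v=r\xi_vD+o(D),\qquad (\mathbf B^2)_{vw}=\chi r^2\xi_v\xi_wD^2/n+o(M)\quad(v\ne w).
$$

*Proof.* Each node has at most $m$ older neighbors, and different nodes choose their targets independently. For $t>v$ and $t>\max(v,w)$ respectively,
$$
\mathbb P(A_{vt}=1)\le\frac{m\xi_v}{\Xi_{t-1}},\qquad \mathbb P(A_{vt}A_{wt}=1)\le\frac{m(m-1)\xi_v\xi_w}{\Xi_{t-1}^2}.
$$
For fixed $v\neq w$, both bounds are asymptotically exact as $t\to\infty$.

Summing over $t$ gives $\mathbb Ed_v\le m+C\xi_vD$ and $\mathbb E(\mathbf A^2)_{vw}\le m+C\xi_v\xi_wM$. It also gives the means in (e) for fixed nodes. These asymptotics for the means are uniform, because $\xi_v\to0$. Bernstein's inequality and Lemma 8(a) now give (c), (e) and the degree bounds in (a). The last claim in (a) follows from
$$
\sum_v d_v^2\le CLD^2+C\Lambda^{-7}D\cdot2mn .
$$

In (b), the older neighbors of $v$ contribute at most $C\Lambda^{-7}D$. By (a), the younger ones contribute at most
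$$
C\Lambda Dv^{-\gamma}\sum_{t>v}A_{vt}(v/t)^\gamma .
$$
The last sum has independent terms in $[0,1]$ and mean at most $C\Lambda^2$. So whp it is at most $C\Lambda^2$ for all $v$, which gives (b).

In (d), a term with $i<j$ has mean at most
$$
Ci^{\gamma-1}\cdot(m-1)\xi_i\,j^{2\gamma-2}\le C(m-1)\Lambda\, i^{-1}j^{2\gamma-2}.
$$
The case $j<i$ is symmetric, so the whole sum has mean at most $C\Lambda^2M$. By Markov's inequality and a union bound, whp it is at most $L^2\Lambda^3M=o(D)$ for all pairs in $H$. ∎

The next lemma is the star decomposition used by Flaxman et al. (2005), with the mean of the noise added.

**Lemma 10 (Stars).** *Let $\mathbf B$ be an $r$-percolation with $r\ge c_0$. Whp it contains a union $\mathbf B_0$ of disjoint stars, one centered at each $v\in H$ with $r\xi_vD+o(D)$ leaves, such that*
$$
\|\mathbf B-\mathbf B_0\|=o(\sqrt D),\qquad \|\mathbf J-\mathbf J_0\|=o(n).
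$$
*Here $\mathbf J_0$ is the all-ones matrix on the nodes outside the stars.*

*Consequently, $\mathbf B+\alpha\mathbf J$ is within $o(\sqrt D+\mu)$ in norm of the block diagonal matrix $\mathbf B_0+\alpha\mathbf J_0$. The top eigenvalues of the blocks are $\sqrt{r\xi_vD}+o(\sqrt D)$ for $v\in H$, and $(1+o(1))\mu$. No block has another positive eigenvalue.*

*Proof.* Let $\mathbf B_0$ consist of the edges of $\mathbf B$ from $H$ to nodes of $U$ that have exactly one $\mathbf A$-neighbor in $H$. In $\mathbf B-\mathbf B_0$, nodes of $H$ have degree at most $L+CLM=o(D)$, and nodes of $U$ have degree $o(D)$.

The lower triangular part of $\mathbf B-\mathbf B_0$ has row sums at most $m$ and column sums $o(D)$. Its norm is at most the geometric mean of these bounds, so $\|\mathbf B-\mathbf B_0\|=o(\sqrt D)$. The stars cover at most $CLD=o(n)$ nodes, so $\mathbf J-\mathbf J_0$ has Frobenius norm $o(n)$.

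Finally, a star with $d\ge1$ leaves has the single positive eigenvalue $\sqrt d$. The corresponding unit eigenvector has entry $2^{-1/2}$ at the center. ∎

**Lemma 11 (Resolvent estimates).** *Suppose Lemma 9(a)–(c) hold. Let $\mathbf B$ be any subgraph of $\mathbf A$, with degrees $\delta_v$. Suppose that $\lambda\ge c\sqrt D$ and $\|\mathbf B\|\le(1-c)\lambda$. The following bounds are uniform in $\mathbf B$ and $\lambda$.*

*(a) For $\mathbf g\ge0$, put*
$$
\mathbf z=(\lambda-\mathbf B)^{-1}\mathbf g,\qquad \mathbf f=(\lambda+\mathbf B)\mathbf g,\qquad \Phi=\max_{v\in H}\sum_{i,j\in U}B_{vi}B_{ij}f_j .
$$
*Then $(\lambda^2-\delta_v)z_v=f_v+\Delta_v$, where*
$$
0\le\Delta_v\le o(\sqrt D/\lambda)\,\|\mathbf f\|_\infty+C\Phi/\lambda^2 .
$$

*(b) The nonnegative vector $\boldsymbol\zeta=(\lambda-\mathbf B)^{-1}\mathbf 1-\lambda^{-1}\mathbf 1$ satisfies*
$$
\zeta_v=\frac{\delta_v+o(D)}{\lambda^2-\delta_v},\qquad \|\boldsymbol\zeta_U\|_\infty\le\frac{CD}{\Lambda^5\lambda^2},\qquad \mathbf 1^\top\boldsymbol\zeta\le\frac{Cn}{\lambda^2}+o\Big(\frac{nD}{\lambda^3}\Big).
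$$

*Proof.* (a) The Neumann series gives $\mathbf z\ge0$. Since $\delta_v\le\|\mathbf B\|^2$, we have $\lambda^2-\delta_v\ge c\lambda^2$. From $(\lambda^2-\mathbf B^2)\mathbf z=\mathbf f$,
$$
\Delta_v=\sum_i\sum_{j\ne v}B_{vi}B_{ij}z_j\ge0 .
$$
Put $Z=\|\mathbf z\|_\infty$ and $\eta=L\lambda+\Lambda^{-5}D$. Since $\mathbf B\mathbf z\le\lambda\mathbf z$, the terms with $i\in H$ total at most $L\lambda Z$.

For $v\in U$, Lemma 9(b) bounds the remaining terms, and we get
$$
\Delta_v\le C\eta Z,\qquad z_v\le C\lambda^{-2}(f_v+\eta Z)\qquad(v\in U).\tag{16}
$$
For $v\in H$, the terms with $j\in H$ total at most $CLMZ\le C\eta Z$, by Lemma 9(c). By (16) and Lemma 9(b), the terms with $i,j\in U$ total at most $C\lambda^{-2}(\Phi+\Lambda^3D\eta Z)$. Thus
$$
\|\boldsymbol\Delta\|_\infty\le C\Lambda^3\eta Z+C\Phi/\lambda^2 .
$$
Now $\Lambda^3\eta=o(\lambda\sqrt D)$ and $Z\le C\lambda^{-2}(\|\mathbf f\|_\infty+\|\boldsymbol\Delta\|_\infty)$. Substituting, and absorbing the resulting multiple of $\|\boldsymbol\Delta\|_\infty$ into the left side, proves (a).

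(b) Take $\mathbf g=\mathbf 1$, so that $f_v=\lambda+\delta_v$. Lemma 9 gives $\|\mathbf f\|_\infty\le\lambda+CD$ and $\Phi\le C\Lambda^3D(\lambda+\Lambda^{-7}D)$. By (a), $\Delta_v=o(D)$ and $Z\le C(\lambda+D)/\lambda^2$. On $U$, (16) improves this to $\Delta_v\le C\Lambda^{-5}D$. The first two claims follow from
$$
\zeta_v=\frac{\delta_v+\delta_v/\lambda+\Delta_v}{\lambda^2-\delta_v}.
$$
For the third, the identity $\lambda^2\boldsymbol\zeta=\mathbf B\mathbf 1+\mathbf B(\lambda-\mathbf B)^{-1}\mathbf B\mathbf 1$ gives
$$
\lambda^2\,\mathbf 1^\top\boldsymbol\zeta\le2mn+\frac C\lambda\sum_vd_v^2 ,
$$
and Lemma 9(a) completes the proof. ∎
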